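\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Aff}{\mathrm{Aff}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ran}{range}

\title{Fitted Q-Evaluation with Bellman-Complete Neural Networks:\\ Rigidity Theory and Statistical Consequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Much of the theory of off-policy evaluation with nonlinear function approximation assumes Bellman completeness, with the aim of reaching beyond linear Markov decision processes (MDPs). We determine what this assumption permits for smooth neural networks. Take any real-analytic architecture with a dense input layer and a linear output layer, whose inputs fill a compact set with nonempty interior. Suppose it represents the Q-functions and the Bellman backups of an open set of parameters. We prove that either every Q-function is a polynomial, as in linear-quadratic control, or the transition operator has finite rank, as in a linear MDP. No identifiability, genericity or smoothness of the dynamics is assumed. For several standard activations, the rank is at most the number of neurons, inputs included, plus one. For sigmoid and tanh networks and a nonconstant reward, completeness holds if and only if the last hidden layer, at a single setting of the weights, is a linear-MDP feature map. Distribution shift can then be measured on that layer instead of the tangent space. In particular, the tangent-space variance of Fitted Q-Evaluation can be beaten by an arbitrarily large factor.
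\end{abstract}

\section{Introduction}

Off-Policy Evaluation (OPE) asks for the value of a target policy, given episodes collected under another policy. Fitted Q-Evaluation (FQE) answers with a sequence of regressions. These are well specified when the function class is closed under the Bellman operator. This condition, called Bellman completeness, underlies a large part of the theory of value-based reinforcement learning \citep{munos,chen}.

\citet{zhang} carried the sharp theory of linear FQE over to differentiable classes, with neural networks as the motivating case. Under completeness, they obtained a Gaussian limit whose variance depends on the tangent space of the class. This raises a basic question: \emph{which MDPs does one gain by replacing a linear class with a network?}

Two families of examples are familiar. In a linear MDP, a network that can compute the features is complete. In linear-quadratic control, a class of quadratic polynomials is complete although the transition operator has infinite rank. One might expect deep networks to admit many further examples. We show that finite rank and polynomial values are the only possibilities.

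We make three contributions.
\begin{enumerate}
\item We prove this dichotomy for every analytic architecture with a dense input layer and a linear output layer (Theorem~\ref{thm:main}). Completeness is needed for only one policy, and only near one parameter. The network may be overparameterized.
\item For fully connected networks with standard activations, we show that the hidden units of a single network supply the features of the linear MDP. For sigmoid and tanh networks of any depth, this characterizes completeness exactly (Theorem~\ref{thm:mlp}).
\item We derive consequences for OPE. Error propagation is controlled by a restricted $\chi^2$-divergence on those features, without identifiability (Corollary~\ref{cor:shift}). At regular parameters of a sigmoid network, the problem reduces exactly to linear OPE (Theorem~\ref{thm:frozen}), and the tangent-space variance is not an information bound (Theorem~\ref{thm:gap}).
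\end{enumerate}

\section{Related Work}

\paragraph{OPE with Function Approximation}
\citet{duan} gave minimax bounds for linear FQE, and \citet{hao} proved its asymptotic normality. Completeness conditions for differentiable classes appear in \citet{zhang} and \citet{yin}, and for two-layer networks in \citet{huang}. Later work studies linear sieves \citep{wang}, dimension-free bounds for general classes \citep{li}, and reweighting that avoids completeness \citep{vdl}. Another line lets the network grow with the sample size and needs only approximate completeness \citep{fan}. Our results concern a fixed architecture and do not restrict that approach.

\paragraph{Structure Implied by Completeness}
The closest results concern linear classes. Completeness of a piecewise constant class corresponds to bisimulation \citep{chen}. Closure of a linear class under the Bellman operators of \emph{all} policies forces a linear MDP, under a mild condition on the features \citep{jin}. Closure under one operator does not \citep{zanette}. The survey of \citet{jiangxie} illustrates completeness of structured classes with low-rank MDPs and bisimulation. We know of no earlier converse for neural networks. Table~\ref{tab} compares these results.

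\begin{table}[htb]
\centering\small
\begin{tabular}{llll}
\toprule
Work & Function class & Closure assumed & Conclusion\\
\midrule
\citet{chen} & Piecewise constant & Optimality operator & Bisimulation\\
\citet{jin} & Linear & All policies & Linear MDP\\
\citet{zanette} & Linear & Optimality operator & Need not be a linear MDP\\
This paper & Analytic network & One policy, locally & Linear MDP or polynomial values\\
\bottomrule
\end{tabular}
\caption{What completeness implies about the MDP.}\label{tab}
\end{table}

\paragraph{Tools from Other Areas}
Our density lemma is the argument of \citet{leshno}. Identifiability of deep tanh networks was studied by \citet{fefferman} and \citet{vlacic}. We give a short algebraic proof of the independence property we need, using the theorem of \citet{ax}. Identification of an analytic model from generic inputs follows \citet{sontag}.

\section{Preliminaries}

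\paragraph{Markov Decision Process}
We use the setting of \citet{zhang}. The MDP is time-homogeneous, with states $\mathcal S$, actions $\mathcal A$, horizon $H$, initial distribution $\xi$ and a bounded deterministic reward $r$. The approximator sees a feature $x=\phi(s,a)\in\R^n$, which ranges over $\Psi=\phi(\mathcal S\times\mathcal A)$. We identify a function $u$ on $\Psi$ with $u\circ\phi$. For the target policy $\pi$, put
\[
(Pu)(s,a)=\E^\pi[u(\phi(s',a'))\mid s,a],\qquad Tu=r+Pu .
\]
The Q-functions satisfy $Q_{H+1}=0$ and $Q_h=TQ_{h+1}$, so $Q_H=r$.

\begin{definition}
Let $V$ be a finite-dimensional space of functions on $\Psi$. The MDP is \emph{linear in $V$} if $r\in V$ and $Pu\in V$ for every bounded Borel function $u$ on $\Psi$.
\end{definition}

The condition on $P$ says that the next feature has law $\sum_i\psi_i(x)\,\omega_i$, for a basis $(\psi_i)$ of $V$ and fixed signed measures $\omega_i$. When the feature determines the state, this is the linear MDP of \citet{jin}, apart from normalization. In general it says that the feature process is Markov and has this form.

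\paragraph{Off-Policy Evaluation}
We observe $K$ independent episodes from a behavior policy $\bar\pi$. Let $\mu_h$ and $\bar\mu_h$ be the laws of $(s_h,a_h)$ under $\pi$ and $\bar\pi$, and let $\bar\mu=H^{-1}\sum_h\bar\mu_h$. The target is $v_\pi=\E_{\mu_1}Q_1$. For a linear space $V$, the restricted divergence is defined by
\[
1+\chi^2_V(\mu,\mu')=\sup_{u\in V}\frac{(\E_\mu u)^2}{\E_{\mu'}u^2}.
\]

\section{Fitted Q-Evaluation with Neural Networks}

\subsection{FQE and Its Asymptotic Variance}
Let $\F=\{f_\theta:\theta\in\R^d\}$. For $h=H,\dots,1$, FQE fits $\widehat Q_h$ by regressing $r+\E_{a'\sim\pi}\widehat Q_{h+1}(s',a')$ on $x$ over all transitions. It returns $\widehat v_\pi=\E_{\mu_1}\widehat Q_1$.

Write $\varepsilon_h=Q_h(s,a)-r(s,a)-\E_{a'\sim\pi}Q_{h+1}(s',a')$. For feature vectors $\varphi_h(x)$, define
\[
\Sigma_h=\E_{\bar\mu}\varphi_h\varphi_h^\top,\qquad
\nu_h=\E_{\mu_h}\varphi_h,\qquad
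\Omega_{hh'}=\E_{\bar\mu}[\varphi_h\varphi_{h'}^\top\varepsilon_h\varepsilon_{h'}],
\]
\begin{equation}\label{eq:var}
\sigma^2[\varphi]=\frac1H\sum_{h,h'}\nu_h^\top\Sigma_h^{-1}\Omega_{hh'}\Sigma_{h'}^{-1}\nu_{h'} .
\end{equation}
The asymptotic variance of $\sqrt K(\widehat v_\pi-v_\pi)$ found by \citet{zhang} is \eqref{eq:var} with $\varphi_h=\nabla_\theta f_{\theta_h^*}$, where $f_{\theta_h^*}=Q_h$. We call it $\sigma^2_{\rm tan}$. The entries of this gradient span the tangent space $\mathcal G_h$.

For a fixed bounded feature vector $\varphi$, \citet[Theorem 4.2]{hao} prove the following. If the span of $\varphi$ contains $r$ and is invariant under $P$, and $\Sigma$ is nonsingular, then linear FQE is asymptotically normal with variance $\sigma^2[\varphi]$.

\subsection{Standard Networks}
A \emph{standard network} has the form
\[
z^0=x,\qquad z^l=\varsigma(A_lz^{l-1}+b_l)\quad(1\le l\le L),\qquad f_\theta(x)=c+w^\top z^L,
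\]
with activation
\begin{equation}\label{eq:act}
\varsigma(z)=\frac{z^{\iota}}{1+e^{-\lambda(z)}},\qquad \iota\in\{0,1\},\quad\lambda\text{ an odd, strictly increasing polynomial}.
\end{equation}
This covers the sigmoid, SiLU and the usual tanh implementation of GELU. When $\iota=0$ we speak of a \emph{sigmoid network}. This case includes tanh, since $\tanh z=2/(1+e^{-2z})-1$ generates the same class.

Let $N$ be the number of hidden units and $m$ the width of the last hidden layer. The \emph{last-layer space} is
\[
\Lc(\theta)=\spn\{1,z^L_1,\dots,z^L_m\}\subset\F .
\]

\section{Assumptions}

\begin{assumption}[Features]\label{as:feat}
The set $\Psi$ is compact and has nonempty interior.
\end{assumption}

\begin{assumption}[Architecture]\label{as:arch}
The map $(\theta,x)\mapsto f_\theta(x)$ is real-analytic on $\R^d\times\R^n$. If $f\in\F$, $t\in\R$ and $g:\R^n\to\R^n$ is affine, then $tf\in\F$ and $f\circ g\in\F$.
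\end{assumption}

The first closure property comes from a linear output layer. The second holds when the input enters only through dense affine layers. Between these ends, any analytic blocks are allowed. Examples are tanh, softplus, exact GELU, sine, gating, residual connections, softmax attention and stabilized layer normalization.

\begin{assumption}[Local Policy Completeness]\label{as:comp}
We have $Q_1,\dots,Q_H\in\F$. There is a nonempty open set $\Theta_0\subset\R^d$ such that $Tf_\theta\in\F$ for all $\theta\in\Theta_0$.
\end{assumption}

\paragraph{Remark on the completeness assumption}
\citet{zhang} assume that $\F_\Theta=\{f_\theta:\theta\in\Theta\}$ contains $r$ and is mapped into itself by $T$, for a compact $\Theta$ with nonempty interior. This implies Assumption~\ref{as:comp}, whatever the shape of $\Theta$. The invariances in Assumption~\ref{as:arch} concern the architecture, and $\F_\Theta$ need not have them.

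\section{Rigidity Theory for Complete Networks}

\subsection{A Dichotomy for Analytic Architectures}

\begin{theorem}[Rigidity]\label{thm:main}
Under Assumptions \ref{as:feat}, \ref{as:arch} and \ref{as:comp}, either $Q_1,\dots,Q_H$ are all polynomials, or both of the following hold.
\begin{itemize}
\item[(i)] The MDP is linear in a finite-dimensional space $V\subset\spn\F$.
\item[(ii)] There is a subspace $U\subset V$ with $\dim U\le d$ that contains $r$, is invariant under $P$, and contains the range of $P^d$.
\end{itemize}
\end{theorem}

\paragraph{Proof outline}
For a space $W$ of signed measures, let $D(W)$ be the largest number of tangent directions of $\F$ that $W$ can distinguish. Moving $W$ by an affine map cannot increase $D$. Neither can passing it through $P$. If $W$ detects the reward, then discarding that one measurement before passing through $P$ lowers $D$ by at least one.

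Now suppose that $P$ has infinite rank. A transversality lemma shows that a generic affine move keeps any infinite-dimensional $W$ infinite-dimensional under $P$. So an infinite-dimensional $W$ with the smallest $D$ cannot detect any affine reparametrization of the reward, nor, by induction, of any $Q_h$. Universal approximation then forces every $Q_h$ to be a polynomial. Appendix~\ref{app:main} gives the proof.

\paragraph{Remarks}
If $\F$ is globally complete and is an embedded manifold near $r$, finite rank is easy to anticipate. Each line $r+tPf$ lies in $\F$, so each $Pf$ is tangent at $r$. This reasoning fails once the network has a spare neuron at $r$, because the tangent directions there span an infinite-dimensional space. Theorem~\ref{thm:main} covers these singular cases.

The polynomial alternative does occur. Take $x'=x/2$ on the unit ball, a quadratic reward, and the class of quadratic polynomials. Trainable features also matter: when $P$ is the identity, any fixed linear class containing $r$ is complete. Thus making the features trainable can remove MDPs from the model.

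\subsection{Dimension and Features of the Linear MDP}

Under Assumption~\ref{as:arch} alone, $\dim V$ cannot be bounded in terms of $d$ (Appendix~\ref{app:ex}). For standard networks it can.

\begin{theorem}[Characterization]\label{thm:mlp}
Let $\F$ be a standard network, and let Assumption~\ref{as:feat} hold.
\begin{itemize}
\item[(i)] Suppose Assumption~\ref{as:comp} holds and some $Q_h$ is not affine. Then there is one parameter $\theta^\circ$ such that the MDP is linear in the span of $1$, the input coordinates and the hidden units at $\theta^\circ$. This space has dimension at most $N+n+1$.
\item[(ii)] Suppose $\F$ is a sigmoid network and $r$ is not constant. Then Assumption~\ref{as:comp} holds if and only if the MDP is linear in $\Lc(\theta^\circ)$ for some $\theta^\circ$. This space has dimension at most $m+1$.
\end{itemize}
\end{theorem}

\paragraph{Proof outline}
Distinct neurons of any depth are linearly independent, apart from a sign symmetry. By Theorem~\ref{thm:main}, only finitely many neurons occur in backups. A generic backup uses all of them, so they fit in one network. See Appendix~\ref{app:mlp}.

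\subsection{Special Cases}

\paragraph{From One Policy to All Policies}
Suppose the equivalent conditions of Theorem~\ref{thm:mlp}(ii) hold, and the state is a measurable function of the feature. Then $r+\E[v(s')\mid s,a]\in\Lc(\theta^\circ)$ for every bounded measurable $v$. Local completeness for one policy therefore implies that $\F$ is complete for every policy and for the optimality operator.

\paragraph{Finitely Many Actions}
Let $\mathcal S\subset\R^n$ be compact with nonempty interior. Consider a network with unconstrained weights, a shared body and one linear head per action. Let $\F$ be the single-head class, and suppose it satisfies Assumption~\ref{as:arch}.

When all heads agree, every policy operator and the optimality operator give the same backup. Completeness under any one of them gives $r(\cdot,a)+P_a\F\subset\F$, where $P_a$ is the transition operator of action $a$. Theorem~\ref{thm:main} with $H=1$ shows that $P_a$ has finite rank whenever $r(\cdot,a)$ is not a polynomial. For sigmoid networks, this rank is at most $m+1$.

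\paragraph{Discounting}
The proofs use only that $P$ is bounded and linear. They apply equally to $\gamma P$ with $0<\gamma<1$.

\paragraph{Approximate Completeness}
The characterization is stable, uniformly over MDPs. Let $\mathsf W_1$ denote the Wasserstein distance.

\begin{corollary}\label{cor:stable}
Fix a sigmoid network, a set $\Psi$ as in Assumption~\ref{as:feat}, and a compact $\Theta$ with nonempty interior. For every $\eta>0$ there is $\epsilon>0$ with the following property. Let $P$ be a Markov kernel on $\Psi$, and let $r\in\F_\Theta$ satisfy $\max_\Psi r-\min_\Psi r\ge\eta$. If
\[
\sup_{f\in\F_\Theta}\ \inf_{f'\in\F_\Theta}\|r+Pf-f'\|_\infty\le\epsilon,
\]
then some Markov kernel $P^\circ$ of rank at most $m+1$ satisfies $\sup_x\mathsf W_1(P(\cdot\mid x),P^\circ(\cdot\mid x))\le\eta$.
\end{corollary}

\section{Off-Policy Evaluation with the Last Layer}

\subsection{Distribution Shift without Identifiability}
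The finite-sample bound of \citet{zhang} needs a unique, nonsingular parameter, and it contains a nonexplicit localization constant. When the action ratio is bounded, rigidity gives a global inequality that needs neither. The proof is the one-step-back argument used for low-rank MDPs \citep{uehara}.

\begin{corollary}\label{cor:shift}
Let $V$ be a space supplied by Theorem~\ref{thm:main} or \ref{thm:mlp}, and suppose $\pi(\cdot\mid s)\le\kappa\,\bar\pi(\cdot\mid s)$ for all $s$. Take any $\widehat Q_1,\dots,\widehat Q_H\in\F$ and $\widehat Q_{H+1}=0$, with residuals $\delta_h=\widehat Q_h-T\widehat Q_{h+1}$. Then
\[
|\E_{\mu_1}\widehat Q_1-v_\pi|\le\sqrt\kappa\,\Big(\|\delta_1\|_{L^2(\bar\mu_1)}+\sum_{h=2}^H\sqrt{1+\chi^2_V(\mu_{h-1},\bar\mu_{h-1})}\ \|\delta_h\|_{L^2(\bar\mu_h)}\Big).
\]
\end{corollary}

For a sigmoid network, the data need to cover only $m+1$ directions, however many parameters there are.

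\subsection{Frozen FQE}
Call a parameter of a sigmoid network \emph{nondegenerate} if $1,z_1^L,\dots,z_m^L$ are linearly independent and every entry of $w$ is nonzero. This holds at $\theta_h^*$ whenever the gradient covariance $\Sigma_h$ is nonsingular, as \citet{zhang} assume. Indeed, the gradient contains $1,z^L_1,\dots,z^L_m$, and its entry for the bias of the $j$th last-layer unit is a multiple of $w_j$.

\emph{Frozen FQE} has two steps.
\begin{enumerate}
\item Find any $\widehat\theta$ that fits the observed rewards exactly. This is the first regression of FQE.
\item Keep its hidden layers fixed and run linear FQE on $\Lc(\widehat\theta)$.
\end{enumerate}

\begin{theorem}[Reduction to Linear OPE]\label{thm:frozen}
Let $\F$ be a sigmoid network, let Assumption~\ref{as:feat} hold, and let $r=f_{\theta^*_H}$ with $\theta_H^*$ nondegenerate. Put $\Lc=\Lc(\theta_H^*)$.
\begin{itemize}
\item[(i)] Assumption~\ref{as:comp} holds if and only if the MDP is linear in $\Lc$. In that case $\Lc\subset\mathcal G_h$ whenever $\theta_h^*$ is nondegenerate, and hence $\chi^2_{\Lc}\le\chi^2_{\mathcal G_h}$.
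\item[(ii)] Suppose Assumption~\ref{as:comp} holds and the first feature of an episode has a Lebesgue density. For $K\ge d+1$, frozen FQE equals linear FQE on $\Lc$ almost surely. Consequently,
\[
\sqrt K(\widehat v_\pi-v_\pi)\xrightarrow{d}\mathcal N(0,\sigma^2_{\Lc}),
\]
where $\sigma_\Lc^2$ is \eqref{eq:var} for a basis of $\Lc$.
\end{itemize}
\end{theorem}

The reward thus reveals the representation of the whole MDP. Exact recovery in (ii) uses that rewards are deterministic, as they are in \citet{zhang}.

\section{The Tangent-Space Variance Is Not an Information Bound}

\citet{zhang} present $\sigma^2_{\rm tan}$ as a Cram\'er--Rao bound. Such a bound requires the model to contain perturbations in the relevant tangent directions. Theorem~\ref{thm:frozen}(i) shows that, with the reward fixed, a complete MDP can move its Q-functions only within $\Lc$. The resulting gap is unbounded.

\begin{theorem}[Unbounded Gap]\label{thm:gap}
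There is an MDP with $H=2$ for which a one-neuron tanh network is complete, together with behavior policies indexed by $\eta\in(0,1]$, such that the hypotheses of Theorem~\ref{thm:frozen}(ii) hold, both gradient covariances are nonsingular, and
\[
\sigma^2_{\rm tan}\ge c\,\eta^{-6},\qquad \sigma^2_{\Lc}\le C\,\eta^{-2}
\]
for absolute constants $c,C>0$.
\end{theorem}

Frozen FQE is valid throughout the model of Theorem~\ref{thm:frozen}, so this is not superefficiency at one MDP. It also differs from the gain of variance weighting \citep{min}, since the noise variance in the example stays between two absolute constants.

\section{Summary and Future Work}

For analytic networks, Bellman completeness forces polynomial values or a linear MDP. For sigmoid networks with a nonconstant reward, it is exactly the assumption that the last hidden layer can represent the features of a linear MDP. A theory of these networks for other dynamics must allow approximation error, use a weaker condition, or change the architecture between stages. The last option is real: affine deterministic dynamics can be accommodated by widening the network at each backup.

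Three questions remain open. Our proof does not cover ReLU networks. It also does not cover convolutional input layers or features confined to a curved manifold. Finally, Corollary~\ref{cor:stable} gives no rate for $\epsilon$ in terms of $\eta$ and the architecture.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{Preliminaries on Analytic Families}

Let $\mathcal M$ be the space of finite signed measures on $\Psi$, which is the dual of $C(\Psi)$. Write $\omega(u)=\int u\,d\omega$. For a bounded operator $B$ on $C(\Psi)$, let $\omega B$ be the measure $u\mapsto\omega(Bu)$.

Let $\Aff$ be the vector space of affine maps of $\R^n$. Let $\Aff_0$ be the nonempty open set of those that send $\Psi$ into its interior. For $g\in\Aff_0$, the formula $C_gu=u\circ g$ defines a bounded operator on $C(\Psi)$.

We use three standard facts.
\begin{itemize}
\item[(F1)] A nonzero analytic function on a Euclidean space is nonzero on an open dense set. In particular, an analytic function on $\R^n$ is determined by its values on $\Psi$.
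\item[(F2)] Integrating a jointly analytic function of $(\theta,x)$ against $\omega\in\mathcal M$ gives an analytic function of $\theta$.
\item[(F3)] For an analytic map $\R^l\to\R^k$, three conditions are equivalent: its image has interior; its derivative has rank $k$ somewhere; the image of every nonempty open set has interior. This follows from Sard's theorem, (F1) and the implicit function theorem.
\end{itemize}

\begin{lemma}[Density]\label{lem:dense}
If $u$ is analytic on $\R^n$ and is not a polynomial, then $\{u\circ g:g\in\Aff\}$ has dense span in $C(\Psi)$.
\end{lemma}

\begin{proof}
Let $\omega$ annihilate these functions. Take $g(y)=b+\epsilon(v^\top y)e$ and differentiate $k$ times at $\epsilon=0$. This gives
\[
\partial_e^ku(b)\int(v^\top y)^k\,d\omega(y)=0 .
\]
Since $u$ is not a polynomial, for each $k$ some pair $(e,b)$ makes the first factor nonzero. Powers of linear forms span the polynomials, so $\omega=0$.
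\end{proof}

From now on, assume that some $Q_{h_0}$ is not a polynomial. A measure that annihilates $f_\theta$ for all $\theta\in\Theta_0$ annihilates all of $\F$, by (F1) and (F2). It therefore annihilates each $Q_{h_0}\circ g$, and is zero. Hence
\begin{equation}\label{eq:dense}
\spn\{f_\theta:\theta\in\Theta_0\}\text{ is dense in }C(\Psi).
\end{equation}
For $\theta\in\Theta_0$ we have $Pf_\theta\in\F-r\subset\spn\F$. Since $P$ is a contraction in the supremum norm, \eqref{eq:dense} shows that it maps $C(\Psi)$ into $C(\Psi)$. Moreover, the space
\[
E=\spn\{Pf_\theta:\theta\in\Theta_0\}\subset\spn\F
\]
consists of analytic functions on $\R^n$ and is dense in $\ran P$.

\subsection{Transversality}

\begin{lemma}\label{lem:trans}
Let $E'$ be an infinite-dimensional space of analytic functions on $\R^n$, and let $W\subset\mathcal M$ be an infinite-dimensional subspace. For $g$ in a dense subset of $\Aff$, the bilinear form $(\omega,u)\mapsto\omega(u\circ g)$ on $W\times E'$ has infinite rank.
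\end{lemma}

\begin{proof}
Define the order of a nonzero $\omega$ as the least degree of a polynomial that it does not annihilate. Define the order of a nonzero $u$ as its order of vanishing at $0$. Both are finite. Having order at least a given number imposes finitely many linear conditions. Hence infinitely many orders occur in $W$, and infinitely many occur in $E'$.

Fix $k$, and choose $\omega_1,\dots,\omega_k\in W$ with distinct orders $a_i$. The polynomials $b\mapsto\binom b{a_i}$ have distinct degrees, so they are linearly independent on every infinite set. We can therefore choose $u_1,\dots,u_k\in E'$, with orders $b_j$, such that
\[
\det\Big[\tbinom{b_j}{a_i}\Big]_{i,j\le k}\ne0 .
\]
Let $F_j$ be the lowest nonzero homogeneous Taylor term of $u_j$. Let $m_i(v)=\int(v^\top y)^{a_i}d\omega_i(y)$. These are nonzero polynomials, so we can fix $e$ and $v$ with every $F_j(e)$ and $m_i(v)$ nonzero.

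For $g_{\epsilon,\delta}(y)=\epsilon(1+\delta v^\top y)e$, we have
\[
\lim_{\delta\to0}\lim_{\epsilon\to0}\frac{\omega_i(u_j\circ g_{\epsilon,\delta})}{\delta^{a_i}\epsilon^{b_j}}
=F_j(e)\lim_{\delta\to0}\delta^{-a_i}\!\int(1+\delta v^\top y)^{b_j}d\omega_i(y)
=F_j(e)\,m_i(v)\binom{b_j}{a_i}.
\]
The limiting matrix is nonsingular. So the analytic function $g\mapsto\det[\omega_i(u_j\circ g)]$ is not identically zero, and it is nonzero on an open dense set. Baire's theorem, applied over all $k$, finishes the proof.
\end{proof}

\subsection{Counting Tangent Directions}

For a subspace $W\subset\mathcal M$, define
\[
D(W)=\max_{\theta\in\R^d}\ \dim\{\omega(\nabla_\theta f_\theta):\omega\in W\}\in\{0,\dots,d\}.
\]
By (F3), $D(W)\ge k$ holds exactly when there are $\omega_1,\dots,\omega_k\in W$ for which $\{(\omega_i(f))_{i\le k}:f\in\F\}$ has interior in $\R^k$. Put $W^r=\{\omega\in W:\omega(r)=0\}$.

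\begin{lemma}\label{lem:D}
Every subspace $W\subset\mathcal M$ satisfies:
\begin{itemize}
\item[(a)] $D(WC_g)\le D(W)$ for $g\in\Aff_0$;
\item[(b)] $D(WP)\le D(W)$;
\item[(c)] $D(W^rP)\le D(W)-1$ if $W^r\ne W$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $(\omega C_g)(f)=\omega(f\circ g)$, and $f\circ g\in\F$.

(b) Let $\omega_1P,\dots,\omega_kP$ witness $D(WP)=k$. By (F3), the set $\{(\omega_i(Pf_\theta))_i:\theta\in\Theta_0\}$ has interior. So does its translate $\{(\omega_i(Tf_\theta))_i:\theta\in\Theta_0\}$. The functions $Tf_\theta$ here lie in $\F$.

(c) Let $\omega_1P,\dots,\omega_kP$, with $\omega_i\in W^r$, witness $D(W^rP)=k$. Choose $\omega_0\in W$ with $\omega_0(r)=1$. Consider the analytic map
\[
\Phi(t,\theta)=\big(\omega_i(t\,Tf_\theta)\big)_{i=0}^k,\qquad(t,\theta)\in\R\times\R^d .
\]
For $t\ne0$ and $f\in\F$, we have $f/t\in\F$. Hence the image of $\Phi$ contains
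\[
\big(t+\omega_0(Pf),\ \omega_1(Pf),\dots,\omega_k(Pf)\big).
\]
As a function of $t$ and the parameter of $f$, this vector has a derivative of rank $k+1$ at some point with $t\ne0$. So the image of $\Phi$ has interior. By (F3), so does $\Phi(\R\times\Theta_0)$. On $\R\times\Theta_0$ we have $t\,Tf_\theta\in\F$, which gives $D(W)\ge k+1$.
\end{proof}

\subsection{Proof of Part (i)}

Suppose that $P$ has infinite rank, so that $E$ is infinite-dimensional. Let $\mathfrak W$ be the family of infinite-dimensional subspaces of $\mathcal M$ that minimize $D$ among all such subspaces. It is nonempty because $\mathcal M$ is infinite-dimensional.

Fix $W\in\mathfrak W$. By Lemma~\ref{lem:trans} with $E'=E$, the space $WC_gP$ is infinite-dimensional for a dense set of $g\in\Aff_0$. So is $(WC_g)^rP$, which has codimension at most one in it. Lemma~\ref{lem:D} and minimality then give, for these $g$,
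\begin{equation}\label{eq:descent}
WC_gP\in\mathfrak W\qquad\text{and}\qquad WC_g\text{ annihilates }r .
\end{equation}
The first statement uses (a) and (b). The second uses (a) and (c).

We claim that every $W\in\mathfrak W$ annihilates $Q_h\circ g$, for all $g\in\Aff$ and all $h\le H+1$. This is clear for $h=H+1$. Assume it for $h+1$, and take $W$ and $g$ as in \eqref{eq:descent}. Apply the hypothesis to $WC_gP$ and the identity map. It shows that $WC_g$ annihilates $PQ_{h+1}$. By \eqref{eq:descent}, it also annihilates $Q_h=r+PQ_{h+1}$.

Thus, for $\omega\in W$, the analytic function $g\mapsto\omega(Q_h\circ g)$ vanishes on a dense subset of $\Aff_0$. It therefore vanishes on $\Aff$, which proves the claim.

For $h=h_0$, the claim and Lemma~\ref{lem:dense} give $W=\{0\}$, a contradiction. So $P$ has finite rank and $\ran P=E$. Write $Pu=\sum_i\omega_i(u)\psi_i$ for a basis $(\psi_i)$ of $E$. Measures are determined by continuous functions, so this formula extends to bounded Borel $u$. The MDP is linear in $V=\R r+E$. \qed

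\subsection{Proof of Part (ii)}

For any $g\in\Aff$, define $M_g:V\to V$ by $M_gu=P(u\circ g)$. Its matrix is analytic in $g$, and $M_{\rm id}=P|_V$. Given affine maps $g_1,g_2,\dots$, put
\[
v_0=r,\qquad v_j=M_{g_1}\cdots M_{g_j}r .
\]

\emph{Step 1: $v_0,\dots,v_d$ are always linearly dependent.} First let all $g_j\in\Aff_0$. Put $B_j=PC_{g_1}\cdots PC_{g_j}$, with $B_0$ the identity, and
\[
W_j=\{\omega B_j:\omega\in\mathcal M,\ \omega(v_0)=\dots=\omega(v_{j-1})=0\}.
\]
Then $W_{j+1}=W_j^rPC_{g_{j+1}}$. If $v_0,\dots,v_d$ were independent, we would have $W_j^r\ne W_j$ for $j=0,\dots,d$. Lemma~\ref{lem:D} would give $D(W_0)\ge d+1$, which is impossible. Dependence is the vanishing of analytic minors, so it extends to all $g_j\in\Aff$.

\emph{Step 2: the whole sequence spans a small space.} Let $\ell$ be the least index for which $v_0,\dots,v_\ell$ are always dependent. Since $r\ne0$, we have $1\le\ell\le d$. Call $(g_1,\dots,g_{\ell-1})$ \emph{good} if it makes $v_0,\dots,v_{\ell-1}$ independent. Good tuples form an open dense set. For a good tuple, $v_\ell\in\spn\{v_0,\dots,v_{\ell-1}\}$.

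Fix $J\ge\ell$, and suppose every window of $\ell-1$ consecutive maps in $(g_1,\dots,g_J)$ is good. Apply $M_{g_1}\cdots M_{g_{j-\ell}}$ to the relation for the sequence starting at $g_{j-\ell+1}$. This gives
\[
v_j\in\spn\{v_{j-\ell},\dots,v_{j-1}\}\qquad(\ell\le j\le J).
\]
Such sequences are dense. By continuity, $\dim\spn\{v_j:j\ge0\}\le\ell$ for every sequence.

\emph{Step 3: conclusion.} Fix a good tuple, and let $M=M_{g_1}\cdots M_{g_{\ell-1}}$. Take $g_\ell=g$ arbitrary, and let all later maps be the identity. By Step 2,
\[
MP\big((P^jr)\circ g\big)\in\spn\{v_0,\dots,v_{\ell-1}\}\qquad\text{for all }j\ge0\text{ and }g\in\Aff .
\]
Summing over $0\le j\le H-h_0$ replaces $P^jr$ by $Q_{h_0}$. By Lemma~\ref{lem:dense}, $M(E)$ lies in the same span. Hence $\spn\{v_0,\dots,v_{\ell-1}\}+M(E)$ has dimension at most $\ell$ for good tuples, and by continuity for all tuples.

At the identity maps, this space is
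\[
U=\spn\{r,Pr,\dots,P^{\ell-1}r\}+\ran P^\ell .
\]
It has all the required properties. \qed

\subsection{No General Bound on the One-Step Rank}\label{app:ex}

Let $\Psi=[-1,1]$ and $r=\tanh$. Let $\mathsf L_j$ be the Legendre polynomials, which are bounded by one on $\Psi$. The kernel
\[
P(dy\mid x)=\frac12\Big(1+\frac1R\sum_{i=1}^Rx^i\,\mathsf L_{R+i}(y)\Big)dy
\]
has rank $R+1$. Its range is the space of polynomials of degree at most $R$, and it maps these to constants. Consider the class
\[
\big\{c+t_1\,r\circ g_1+t_2\,(P(r\circ g_3))\circ g_2:\ c,t_1,t_2\in\R,\ g_1,g_2,g_3\in\Aff\big\}.
\]
It has nine parameters and satisfies Assumption~\ref{as:arch}. The backup of a member is $c'+r+t_1P(r\circ g_1)$, which lies in the class. Thus $d=9$ is compatible with arbitrarily large finite rank.

\section{Proof of Theorem \ref{thm:mlp} and Corollary \ref{cor:stable}}\label{app:mlp}

\subsection{Independence of Neurons}

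The activation \eqref{eq:act} satisfies
\begin{equation}\label{eq:sym}
\varsigma(-z)=1-\varsigma(z)\quad(\iota=0),\qquad \varsigma(-z)=\varsigma(z)-z\quad(\iota=1).
\end{equation}
Let $\mathcal H$ be the smallest linear space of functions on $\R^n$ that contains the affine functions and is closed under $y\mapsto\varsigma(y)$. From each pair $\{y,-y\}$ of nonconstant elements, choose one representative $y$. We call $\varsigma(y)$ a \emph{basic neuron}.

A list $\varsigma(y_1),\dots,\varsigma(y_k)$ with distinct representatives is \emph{admissible} if each $y_i$ is an affine function plus a linear combination of the earlier neurons. By \eqref{eq:sym} and induction on the construction of $\mathcal H$, every element of $\mathcal H$ is an affine function plus a combination of an admissible list. Every finite set of basic neurons is contained in such a list.

We use the following case of \citet[Theorem 3]{ax}. If analytic functions $w_1,\dots,w_l$ on $\R^n$ are linearly independent over $\mathbb Q$ modulo constants, then
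\begin{equation}\label{eq:ax}
\operatorname{trdeg}_{\mathbb C}\mathbb C(w_1,\dots,w_l,e^{w_1},\dots,e^{w_l})\ge l+\operatorname{rank}(\partial w_i/\partial x_j),
\end{equation}
where the rank is the generic rank.

\begin{lemma}\label{lem:indep}
The basic neurons are linearly independent modulo affine functions.
\end{lemma}

\begin{proof}
We use induction on the length $k$ of an admissible list. The empty list is trivial.

\emph{Step 1: rational coordinates.} The functions $\lambda(y_i)$, taken modulo constants, generate a free abelian group of some rank $\rho\ge1$. Let $j$ be the first index at which $\lambda(y_1),\dots,\lambda(y_j)$ reach rank $\rho$. Choose a basis $w_1,\dots,w_\rho$ of the group such that $\lambda(y_1),\dots,\lambda(y_{j-1})$ involve only $w_1,\dots,w_{\rho-1}$. Represent each $w_l$ by an integer combination of the $\lambda(y_i)$, and put $t_l=e^{w_l}$. Then
\[
e^{-\lambda(y_i)}=B_i\,t_\rho^{k_i},
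\]
where $k_i\in\mathbb Z$ and $B_i$ is a positive constant times a Laurent monomial in $t_1,\dots,t_{\rho-1}$. By induction on $i$, all $y_i$ and $\varsigma(y_i)$ lie in $\mathbb C(x,t)$. Hence so do the $w_l$.

Choose real numbers $\beta_1,\dots,\beta_n$ such that the functions $\beta_ix_i$ and $w_l$ are jointly independent over $\mathbb Q$ modulo constants. At each choice, only countably many values are excluded. By \eqref{eq:ax}, the field generated by the $2n+\rho$ functions $x_i$, $e^{\beta_ix_i}$ and $t_l$ has transcendence degree at least $2n+\rho$. We may therefore treat $x$ and $t$ as independent variables.

\emph{Step 2: no $y_i$ involves $t_\rho$.} Let $\mathbb K=\mathbb C(x,t_1,\dots,t_{\rho-1})$. For $i\le j$, admissibility gives $y_i\in\mathbb K$. For $i>j$, the function $\lambda(y_i)$ is a constant plus a rational combination of $\lambda(y_1),\dots,\lambda(y_j)$. So $y_i$ is algebraic over $\mathbb K$. It lies in $\mathbb K(t_\rho)$, and therefore in $\mathbb K$.

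\emph{Step 3: poles.} Let $I=\{i:k_i\ne0\}$, which contains $j$. Neurons outside $I$ lie in $\mathbb K$. We claim that the neurons in $I$ are linearly independent over $\R$ modulo $\mathbb K$.

By \eqref{eq:sym} and Step 2, replacing $y_i$ by $-y_i$ changes $\varsigma(y_i)$ modulo $\mathbb K$ by at most a sign. So we may assume $k_i>0$ on $I$. The pairs $(k_i,B_i)$ are distinct, because $\lambda$ is injective. Suppose that
\[
\sum_{i\in I}c_i\,\frac{y_i^\iota}{1+B_it_\rho^{k_i}}\in\mathbb K
\]
with some $c_i\ne0$. Give $x$ real values and $t_1,\dots,t_{\rho-1}$ positive values. Choose them generically, so that all elements of $\mathbb K$ involved are finite, the $y_i$ are nonzero, and distinct $B_i$ stay distinct. The sum is then constant in $t_\rho$.

Among the indices with $c_i\ne0$, take one with the largest $k_i$. Its term has a pole at
\[
t_\rho=B_i^{-1/k_i}\exp(\sqrt{-1}\,\pi/k_i).
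\]
The poles of terms with a smaller exponent have a larger absolute argument. The poles of other terms with the same exponent have a different modulus. So this pole does not cancel, a contradiction.

\emph{Step 4: induction.} By Step 3, a relation modulo affine functions involves no neuron from $I$. By Steps 2 and 3, neither does the expansion of any $y_i$. Deleting $I$ therefore leaves a shorter admissible list, and the induction hypothesis applies.
\end{proof}

Each nonconstant hidden unit $\varsigma(y)$ of a network has an associated basic neuron $\varsigma(\pm y)$. By \eqref{eq:sym} and induction over layers, the hidden units and their basic neurons have the same span modulo affine functions. When $\iota=0$, the space $\Lc(\theta)$ is spanned by $1$ and the basic neurons of the last layer.

\subsection{Proof of Theorem \ref{thm:mlp}}

Standard networks satisfy Assumption~\ref{as:arch}. They grow at most linearly, so their polynomial members are affine. Sigmoid networks are bounded, so their polynomial members are constant. In part (i), and in the forward direction of part (ii), Theorem~\ref{thm:main} therefore shows that the MDP is linear in
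\[
V=\R r+\ran P\subset\spn\F\subset\mathcal H .
\]

Let $\mathcal B$ be the finite set of basic neurons that occur in elements of $V$. The map $\theta\mapsto Tf_\theta\in V$ is analytic. Its values span $V$, by \eqref{eq:dense} and because $0\in\F$. So the coefficient in $Tf_\theta$ of each neuron of $\mathcal B$ is a nonzero analytic function of $\theta$.

Choose $\theta\in\Theta_0$ at which all these coefficients are nonzero, and write $Tf_\theta=f_{\theta^\circ}$. This identity holds on $\Psi$, and hence on $\R^n$. By Lemma~\ref{lem:indep}, every neuron of $\mathcal B$ is associated with a hidden unit at $\theta^\circ$. This proves (i).

If $\iota=0$, the expansion of $f_{\theta^\circ}$ uses only last-layer neurons, and members of $\spn\F$ have no linear term. Hence $V\subset\Lc(\theta^\circ)$. Conversely, if the MDP is linear in $\Lc(\theta^\circ)$, then all Q-functions and all backups lie in $\Lc(\theta^\circ)\subset\F$. This proves (ii). \qed

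\subsection{Proof of Corollary \ref{cor:stable}}

Suppose that $(P_k,r_k)$ are counterexamples with errors $\epsilon_k\to0$. The set $\F_\Theta$ is compact in $C(\Psi)$. We may therefore assume $r_k\to r\in\F_\Theta$, and $r$ is not constant.

For each $\theta\in\Theta$, the distance from $P_kf_\theta$ to the compact set $\F_\Theta-r$ tends to zero. A diagonal subsequence makes $P_kf_\theta$ converge uniformly for a countable dense set of $\theta\in\Theta$. These $f_\theta$ have dense span, as in \eqref{eq:dense}, and $\|P_k\|=1$. So $P_ku$ converges uniformly to some $P^\circ u\in C(\Psi)$, for every $u\in C(\Psi)$.

The operator $P^\circ$ is a Markov kernel, and $r+P^\circ\F_\Theta\subset\F_\Theta$. By Theorem~\ref{thm:mlp}(ii), its rank is at most $m+1$. The convergence is uniform over the compact set of $1$-Lipschitz functions that vanish at a fixed point. Hence $\sup_x\mathsf W_1(P_k(\cdot\mid x),P^\circ(\cdot\mid x))\to0$, a contradiction. \qed

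\section{Proofs for Off-Policy Evaluation}

\subsection{Proof of Corollary \ref{cor:shift}}

Telescoping gives $\E_{\mu_1}\widehat Q_1-v_\pi=\sum_h\E_{\mu_h}\delta_h$. For $h=1$, use Cauchy--Schwarz and $\mu_1\le\kappa\bar\mu_1$. For $h\ge2$, we have $P\delta_h\in V$, so
\[
|\E_{\mu_h}\delta_h|=|\E_{\mu_{h-1}}P\delta_h|\le\sqrt{1+\chi_V^2(\mu_{h-1},\bar\mu_{h-1})}\ \|P\delta_h\|_{L^2(\bar\mu_{h-1})}.
\]
Jensen's inequality gives $\E_{\bar\mu_{h-1}}(P\delta_h)^2\le\E_{\bar\mu_{h-1}}P(\delta_h^2)\le\kappa\,\E_{\bar\mu_h}\delta_h^2$. \qed

\subsection{Proof of Theorem \ref{thm:frozen}}

At a nondegenerate $\theta$, the expansion of $f_\theta$ contains exactly $m$ basic neurons. Lemma~\ref{lem:indep} then gives
\begin{equation}\label{eq:same}
\theta\text{ nondegenerate and }f_\theta\in\Lc(\theta')\quad\Longrightarrow\quad\Lc(\theta')=\Lc(\theta).
\end{equation}

(i) Apply \eqref{eq:same} to $r\in\Lc(\theta^\circ)$ in Theorem~\ref{thm:mlp}(ii). This gives the equivalence. Next apply it to $Q_h\in\Lc$, which gives $\Lc(\theta_h^*)=\Lc$. This space is spanned by the derivatives with respect to the output layer, so it lies in $\mathcal G_h$.

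(ii) Suppose $f_\theta\ne r$ but $f_\theta(x)=r(x)$. By analyticity, some derivative $\partial_x^\alpha(f_\theta-r)$ vanishes at $x$ and has a nonzero $x$-gradient there. Consequently, the set
\[
\{(\theta,x^1,\dots,x^{d+1}):\ f_\theta\ne r,\ f_\theta(x^i)=r(x^i)\text{ for all }i\}
\]
is covered by countably many submanifolds of codimension $d+1$, one for each choice of multi-indices. Each has dimension $n(d+1)-1$. The projection of the set onto $(x^1,\dots,x^{d+1})$ is therefore Lebesgue null.

It follows that $f_{\widehat\theta}=r$ almost surely when $K\ge d+1$. By \eqref{eq:same}, $\Lc(\widehat\theta)=\Lc$. A nonzero analytic function has a null zero set. So the population covariance of a basis of $\Lc$ is nonsingular, and the empirical covariance is nonsingular almost surely, since $K\ge m+1$. The limit theorem of \citet{hao} now applies. \qed

\subsection{Proof of Theorem \ref{thm:gap}}

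Let $\mathcal S=\{-1,1\}$, $\mathcal A=[-1,1]$ and $\phi(s,a)=a$, and start at $s_1=1$. The reward is $(1+\tanh a)/2$. The next state equals $1$ with probability $(1+\tanh a)/2$. The target policy plays $a=s$, and the behavior policy draws $a$ uniformly from $[-\eta,\eta]$. Then
\[
Pu(x)=\frac{u(1)+u(-1)}2+\frac{u(1)-u(-1)}2\tanh x .
\]
The MDP is linear in $\Lc=\spn\{1,\tanh\}$, so the one-neuron tanh network is complete. We have
\[
Q_2=\tfrac12+\tfrac12\tanh x,\qquad Q_1=1+\tfrac12(1+\tanh1)\tanh x .
\]
Both tangent spaces are spanned by the four independent functions
\[
1,\qquad\tanh x,\qquad\operatorname{sech}^2x,\qquad x\operatorname{sech}^2x .
\]
Hence both gradient covariances are nonsingular.

Here $\varepsilon_2=0$, and $\E[\varepsilon_1^2\mid x]=\frac14\tanh^2(1)\operatorname{sech}^2x$ lies between two positive absolute constants. For features with span $V$, the variance \eqref{eq:var} is therefore within constant factors of
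\[
\nu_1^\top\Sigma_1^{-1}\nu_1=\sup_{u\in V}\frac{u(1)^2}{\E_{\bar\mu}u^2}.
\]
For $V=\Lc$, this equals $1+\tanh^2(1)/\E_{\bar\mu}\tanh^2x\le C\eta^{-2}$.

For $V=\mathcal G_1$, take $u(x)=\tanh x-x\operatorname{sech}^2x$. Since $u(0)=0$ and $u'(x)=2x\tanh x\operatorname{sech}^2x$, we have $u(1)>0$ and $|u(x)|\le\frac23|x|^3$. The supremum is then at least $c\eta^{-6}$. \qed

\end{document}
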